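# A Few Frames Are Not All You Need: The Price of Learning Ex-BMDP Encoders Without Moving Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent watching a noisy scene would like to keep only the small part of it that responds to actions. In the Ex-BMDP model of this problem, the ACDF loss of Levine et al. (2024) provably recovers that part. However, one of its terms predicts the encoder's own output, so its targets move during training. Those authors asked for a provably correct method with fixed targets, and refuted two candidates. We determine what such an objective costs. We consider objectives in which an unrestricted predictor reads encoded frames and is scored, by any loss, against any target that does not depend on the encoder. For Ex-BMDPs with at most $N$ endogenous states, every such objective fails unless it combines $\Omega(N)$ independent clips in a single training example, or uses clips whose length grows linearly with the size of the observation space. We construct binary classification objectives that match the order of each bound. When clip length is unlimited and the task is specified without inspecting observations, we show that three frames per example are necessary and sufficient on irreducible Ex-BMDPs.

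## 1 Introduction

Planning from images is much easier once the images have been reduced to the few variables that the agent controls. The Ex-BMDP model (Efroni et al., 2022) describes environments where this is possible. Each observation mixes a small endogenous state, which responds deterministically to actions, with exogenous noise, which ignores them.

Lamb et al. (2022) proposed to learn the endogenous state by predicting actions from pairs of encoded observations. Levine et al. (2024) showed that this can fail, and repaired it with a longer horizon and a latent forward model. Their method, ACDF, is correct with horizon $D':=2D^2+D$, where $D$ bounds the diameter of the endogenous dynamics. This horizon does not depend on the noise.

The forward model is trained to predict $\phi(x_{t+1})$, a label that changes whenever the encoder $\phi$ does. In their Appendix F, Levine et al. ask for a provably correct method without such *moving targets*. They try predicting all the actions on a path, and hiding the length of the path, and give a counterexample to each.

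We answer this question for the whole class of fixed-target objectives. Suppose that there are at most $N$ endogenous states, that the observation space is $\mathcal X$, and that a training example is built from at most $B$ clips of length at most $K$.

- **A few short clips are never enough.** If $B\le (N-4)/12$ and $K\le 2|\mathcal X|/N^2-N$, then every fixed-target objective fails on some Ex-BMDP. The target may be any function of the actions and raw observations, and the loss is arbitrary.
- **This bound has the right order in both $B$ and $K$.** We give a correct objective with $B=2N+1$ and ACDF's horizon $D'$. For irreducible Ex-BMDPs, we give another with $B=1$ and $K=O(N|\mathcal X|+ND^2)$.
- **With unlimited horizon, three frames suffice and two do not.** This holds on irreducible Ex-BMDPs, for tasks specified by actions and time indices alone.

Thus moving targets can be removed, but at a noise-independent horizon the optimal number of clips per example is $\Theta(N)$. ACDF needs one.

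## 2 Background and Motivating Example

### 2.1 Ex-BMDP Model

Let $\mathcal X$ and $\mathcal A$ be finite sets of observations and actions. An *encoder* is a function $\phi$ on $\mathcal X$, taken up to renaming of its values, and $|\phi|$ is its number of values. It is *deterministic* if $\phi(x_{t+1})=T(\phi(x_t),a_t)$ for some function $T$. It is *valid* if, for some second encoder $\phi_e$, the dynamics factor as

$$
s_{t+1}=T(\phi(x_t),a_t),\qquad e_{t+1}\sim\mathcal T_e(\cdot\mid\phi_e(x_t)),\qquad x_{t+1}\sim\mathcal Q(\cdot\mid s_{t+1},e_{t+1}),
$$

where $\mathcal Q(\cdot\mid s,e)$ is supported on $\{x:\phi(x)=s,\ \phi_e(x)=e\}$. As in Levine et al. (2024), not every pair $(s,e)$ has to occur.

An Ex-BMDP is a reward-free MDP that has a valid encoder. A valid encoder is *minimal* if no valid encoder has fewer values. The Ex-BMDP is *irreducible* if every observation can be reached from every other. Appendix A lists our standing assumptions.

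### 2.2 Fixed-Target Objectives

A *clip* for an action word $w$ is the sequence of observations obtained by starting from the stationary distribution of the uniform policy and playing $w$. Such clips can be selected from data logged under that policy.

A *fixed-target objective* consists of a loss $\ell\ge0$ and a randomized *sampler*. The sampler chooses at most $B$ words of length at most $K$, and receives an independent clip for each. It then outputs:

- a list of *frames* $\bar x=(x^1,\dots,x^m)$ taken from the clips, at least one from each, in any order and possibly with repeats;
- side information $z$, from a countable set;
- a target $y$.

The loss of an encoder, which we assume to be finite, is

$$
\mathcal L(\phi):=\inf_f\ \mathbb E\ \ell\big(f(\phi(x^1),\dots,\phi(x^m);z),\,y\big).
$$

The sampler and $\ell$ may depend on $\mathcal X$, $\mathcal A$ and the bounds $N$ and $D$. They may not depend on $\phi$ or on the unknown dynamics. The objective is *blind* if the sampler chooses $z$, $y$ and the positions of the frames without inspecting any observation.

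We use the selection rule of Lamb et al. (2022) and Levine et al. (2024): among the encoders that minimize $\mathcal L$, the objective *returns* those with the fewest values.

Multistep inverse prediction and both candidates of Levine et al. are blind objectives with one clip and two frames. Reconstruction, next-observation prediction and contrastive classification are also fixed-target objectives. So is any weighted sum of these with separate prediction heads, since $z$ can name the term. The latent forward loss is not, because its target depends on $\phi$.

### 2.3 A Six-Observation Example

Let $\mathcal A=\{0,1\}$. An observation consists of a *parity*, which alternates at every step, and a *context*. The context is $0$ if the last action was $0$. Otherwise it is $01$ or $11$, according to the last two actions. To *blur* an observation is to replace a context $01$ or $11$ by a uniformly random one of the two. This has no effect on later observations.

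The environment $M_{\rm sharp}$ never blurs, $M_{\rm blur}$ always blurs, and $M_{\rm mix}$ blurs at even parity only. In the first two, parity is a distractor, so a correct objective must gain nothing from it. In $M_{\rm mix}$, the encoder must keep the parity, because context $0$ has different futures at the two parities.

Now take two frames from $M_{\rm mix}$, one of which has context $0$. Depending on the parity of the other frame, this pair behaves exactly as it would in $M_{\rm sharp}$ or in $M_{\rm blur}$. A blind two-frame objective that is correct on those environments therefore loses nothing by forgetting the parity of context $0$, and so it fails on $M_{\rm mix}$. Our main lower bound extends this reasoning to many frames and arbitrary targets.

## 3 The Price of Fixed Targets

### 3.1 Why a Few Short Clips Are Insufficient

The hard environment contains a dial. One action turns the dial by half a revolution, and the noise makes it drift slowly. Over a short time, the agent appears to control a single bit: which of two opposite positions the dial occupies. No such bit exists globally, because drifting half a revolution exchanges the two positions, as on a Möbius band. We arrange for the only valid encoder to have $q$ states, where $q$ is a large power of two.

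If we cut the band anywhere and rejoin it without the twist, we get an Ex-BMDP whose only valid encoder is the bit. A correct objective must regard the bit as sufficient in each of these untwisted environments.

Now divide the dial into $6B+2<q$ arcs, and encode an observation by its arc. The encoded frames of $B$ short clips always reveal some cut that none of the clips crossed. The example could then equally well have come from the corresponding untwisted environment, where the arc determines the bit. So the arc encoder minimizes the loss, and it has fewer states than the valid encoder. It is even statistically independent of the true endogenous state. Theorem B.1 gives the details.

### 3.2 Why $2N+1$ Clips Are Sufficient

Duplicated frames let an objective express that two frames have the same state. However, as Levine et al. (2024) observe, duplication can reward an encoder for keeping noise, because noise helps to detect it. We prevent this by masking the target with an action bit.

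Our sampler shows either a collection of real transitions ($c=0$) or a collection of duplicated frames ($c=1$). It also shows the result of playing one of two words, $w_b$. The target is $b\oplus c$. We choose the transitions so that whenever the true states leave $c$ in doubt, determinism forces $w_0$ and $w_1$ to have the same effect. The target is then a fair coin, and noise cannot help. An encoder that merges states incorrectly leaves $c$ in doubt in some case where $b$ can be recovered, and it pays for this. Theorem C.1 shows that $2N$ transitions always suffice to expose such an encoder.

### 3.3 The Resulting Bounds

Appendix D treats unlimited horizon. Together, Theorems B.1, C.1 and D.1 give the following bounds.

| Regime | Necessary | Sufficient |
|---|---|---|
| $K$ independent of $\mathcal X$ | $B>(N-4)/12$ | $B=2N+1$, with $K=D'$ |
| $B\le(N-4)/12$, irreducible | $K>2\lvert\mathcal X\rvert/N^2-N$ | $K=2N\lvert\mathcal X\rvert+(2N+1)D'$, with $B=1$ |
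| $K$ unlimited, blind, irreducible | 3 frames | 3 frames |

## 4 Related Works

The closest work is Appendix F of Levine et al. (2024). Our example in Section 2.3 adapts the device of their first counterexample, which merges two states of different parity. Duplicating frames is the idea behind their second candidate.

Other negative results treat particular objectives. These include inverse and mutual-information losses (Rakelly et al., 2021), several standard losses under exogenous noise (Efroni et al., 2022), and forward losses in linear systems (Lutkus et al., 2026). Hutter and Hansen (2022) study when inverse models determine the transition function. On the positive side, Toso et al. (2026) show that reconstructing action sequences preserves the reachable subspace of a linear system, and Ni et al. (2024) relate many representation learning methods to self-prediction. We know of no earlier lower bound for all fixed-target objectives in this setting.

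STEEL (Levine et al., 2025) learns Ex-BMDPs with fast-mixing noise using supervised classifiers. It chooses its actions and training sets adaptively, based on earlier results, so it is not a single objective on passively collected data and our lower bound does not apply to it.

Several of our techniques have classical sources. Hiding a global twist from local tests follows the spirit of Minsky and Papert (1969) and Cai et al. (1992). The merging procedure in Appendix C is a forward-only form of graph folding (Stallings, 1983). Shuffled triples of frames were used as an empirical pretext task by Misra et al. (2016).

## 5 Limitations and Future Work

Like the guarantee for ACDF, our results concern population losses, unrestricted encoders and predictors, and the fewest-states selection rule. Architectural constraints or other selection rules may avoid the lower bound. The twisted environment has periodic endogenous dynamics, although its noise is irreducible and aperiodic.

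Our constructions establish existence, and we do not propose them for practical use. The examples that expose a wrong encoder can be exponentially rare, and we prove no sample complexity bound. It is open whether a fixed-target objective can be statistically competitive with ACDF. The constant in the $\Theta(N)$ threshold, which lies between $1/12$ and $2$, is also open.

## A Technical Assumptions and Preliminary Lemmas

We use the assumptions of Levine et al. (2024), specialized to the uniform policy:

1. $\mathcal X$ and $\mathcal A$ are finite, and every observation is recurrent.
2. Some minimal valid encoder $\phi^*$ has at most $N$ states, and its dynamics have diameter at most $D$, where $D\ge1$.
3. The stationary distribution from which clips start has full support.

We use one result of theirs, and only for Theorem C.1.

**Theorem (Levine et al., 2024, Theorems D.1 and E.2).** *Consider the log-loss of predicting $a_t$ from $(\phi(x_t),\phi(x_{t+k}),k)$, averaged over $1\le k\le D'$, plus the log-loss of predicting $\phi(x_{t+1})$ from $(\phi(x_t),a_t)$. Every encoder that minimizes this sum is valid.*

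Let $P(x'\mid x,w)$ be the probability that the word $w$ leads from $x$ to $x'$, and write $x\xrightarrow{w}x'$ if it is positive. For words of equal length, write $w\sim_xw'$ if $P(\cdot\mid x,w)=P(\cdot\mid x,w')$. If $s$ is a state of a deterministic encoder, $sw$ denotes the state reached by playing $w$.

For a valid encoder $\psi$ and a word of length $k$, the factorization gives

$$
P(x'\mid x,w)=\mathbf 1[\psi(x)w=\psi(x')]\ \nu_k(x,x'). \tag{1}
$$

Here $\nu_k$ is the $k$-step exogenous transition probability times the emission probability of $x'$, and $\nu_0(x,x')=\mathbf 1[x=x']$. It depends on $w$ only through $k$.

In an irreducible Ex-BMDP of period $p$, we call the cyclic classes of $\mathcal X$ *layers*. We write $\kappa(x)\in\mathbb Z_p$ for the layer of $x$, so that $\kappa$ increases by one at each step.

**Lemma A.1.** *Let $\psi$ be valid.*

*(a) For words of equal length, $w\sim_xw'$ if and only if $\psi(x)w=\psi(x)w'$.*

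*(b) In an irreducible Ex-BMDP, an encoder $\phi$ is valid if and only if it is deterministic and partitions each layer in the same way as $\psi$.*

*(c) Let $\phi$ be deterministic. Suppose that $\phi(x)w=\phi(x)w'$ implies $w\sim_xw'$ for all $x$ and all words of equal length at most $D'$. Then $\phi$ is valid.*

*Proof.* Part (a) is immediate from (1).

For (b), any two observations in one layer can be reached from a common observation $x$ by words $w,w'$ of equal length. By (a), a valid encoder identifies them exactly when $w\sim_xw'$. This proves necessity.

For sufficiency, use $(\psi_e,\kappa)$ as the exogenous state. It is Markov and independent of the actions. Observations with equal $(\psi,\psi_e)$ have the same successors, so they lie in the same layer. Hence $(\phi,\psi_e,\kappa)$ and $(\psi,\psi_e)$ partition $\mathcal X$ into the same blocks. Giving each block its original emission distribution yields the required factorization.

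For (c), the reverse implication holds because $\phi$ is deterministic. Fix $k\le D'$. By (1), given $x_t=x$ and $x_{t+k}=x'$, the word played by the uniform policy is uniform on one class of $\sim_x$. This class is $\{w:\phi(x)w=\phi(x')\}$. So $\phi$ predicts $a_t$ as well as the raw observations do. Its forward loss is zero, and the cited theorem applies. ∎

The identity encoder minimizes every fixed-target objective. Define the *excess loss* in an environment $M$ by
$$\operatorname{exc}_M(\phi):=\mathcal L(\phi)-\mathcal L(\mathrm{id}).$$
For log-loss, the excess is zero exactly when the posterior of $y$ given $(\bar x,z)$ depends on $\bar x$ only through its encoding, among pairs of positive probability.

For a general loss, define
$$R_M(\bar x,z,\hat y):=\mathbb E_M\big[\ell(\hat y,y)\,\mathbf 1[\text{the sampler outputs }\bar x\text{ and }z]\big].$$
A *cell* of $\phi$ is the set of all frame lists with a given encoding.

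**Lemma A.2.** *Let $M$ and finitely many environments $M_j$ share $\mathcal X$ and $\mathcal A$, and let $\phi$ and $\psi_j$ be encoders. Suppose that for each cell $C$ of $\phi$ there is a $j$ such that $C$ lies in a cell of $\psi_j$, and $R_M=R_{M_j}$ on $C$. Then*
$$\operatorname{exc}_M(\phi)\le\sum_j\operatorname{exc}_{M_j}(\psi_j).$$

*Proof.* For a finite set $C$ of frame lists, put
$$\Delta_M(C):=\sum_z\Big(\inf_{\hat y}\sum_{\bar x\in C}R_M(\bar x,z,\hat y)-\sum_{\bar x\in C}\inf_{\hat y}R_M(\bar x,z,\hat y)\Big).$$
The predictor is chosen separately for each cell and each $z$, so the excess of an encoder is the sum of $\Delta_M$ over its cells. Since the infimum of a sum is at least the sum of the infima, $\Delta_M$ is nonnegative and superadditive on disjoint sets.

Assign each cell $C$ of $\phi$ to an index $j$ as in the hypothesis, so that $\Delta_M(C)=\Delta_{M_j}(C)$. By superadditivity, the cells assigned to $j$ contribute at most $\operatorname{exc}_{M_j}(\psi_j)$. ∎

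## B A Lower Bound for All Fixed-Target Objectives

**Theorem B.1.** *Let $B,K\ge1$, $|\mathcal A|\ge2$, $N\ge12B+4$ and $|\mathcal X|\ge N^2(K+N)/2$. For every fixed-target objective with at most $B$ clips of length at most $K$, there is an irreducible Ex-BMDP on $(\mathcal X,\mathcal A)$, with at most $N$ endogenous states, on which no returned encoder is valid.*

*Proof.* Let $J=3B+1$, and let $q$ be the least power of two greater than $2J$. Then $q\le4J\le N$. Put $L=q\lceil K/q\rceil$ and $h=JL$. We construct $J+1$ environments with actions $\{0,1\}$ and observations
$$(s,\theta)\in\mathbb Z_q\times\mathbb Z_{2h}.$$
There are $2qJL\le N^2(K+N)/2$ such pairs. If $\mathcal X$ is larger, fix a surjection from $\mathcal X$ onto the pairs, and in every environment emit a uniform element of the appropriate fibre. Any further actions act like $0$. Neither change affects the argument.

**(1) The twisted environment.** In $M$, action $a$ has the effect
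$$(s,\theta)\ \longmapsto\ (s+1+aq/2,\ \ \theta+ah+\xi),$$
where $\xi$ is a fresh fair bit.

Let $\rho=2h/q$, which is an integer, and let $e=\rho s-\theta\in\mathbb Z_{2h}$. Under either action, $e\mapsto e+\rho-\xi$. Since $(s,e)$ determines $(s,\theta)$, the encoder $s$ is valid. The chain $e$ can move between any two values in any number of steps that is at least $2h$. Hence $M$ is irreducible, and its layers are the residues of $s$ modulo $q/2$.

By Lemma A.1(b), every valid encoder is a deterministic encoder that depends only on $s$ and separates $s$ from $s+q/2$. Suppose it identifies $s$ with $s+i$ for some $i\ne0$. Playing $0$ repeatedly shows that it is invariant under adding $i$. But every nontrivial subgroup of $\mathbb Z_q$ contains $q/2$, a contradiction. So **the only valid encoder of $M$ is $s$**, which has $q$ states.

**(2) The untwisted environments.** Let $r=\theta\bmod h$. For $0\le j<J$, define
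$$\psi_j(s,\theta):=\mathbf 1\big[(\theta-jL)\bmod 2h\ \ge h\big].$$
A step *crosses seam $j$* if $r$ moves from $jL-1$ to $jL$ modulo $h$. In $M$, a step adds $a$ to $\psi_j$ modulo 2, except that a step crossing seam $j$ adds $a+1$.

Let $M_j$ agree with $M$, except that a step crossing seam $j$ has the effect
$$(s,\theta)\ \longmapsto\ (s',\ \theta+(a+1)h+1),\qquad s'\text{ uniform on }\mathbb Z_q.$$
Put $v=s+\psi_jq/2\in\mathbb Z_q$. The triple $(\psi_j,r,v)$ is a bijective change of coordinates. In $M_j$, we always have $\psi_j\mapsto\psi_j\oplus a$ and $r\mapsto r+\xi$. The coordinate $v$ is resampled uniformly at seam $j$, and otherwise increases by one.

Thus $\psi_j$ is valid, with exogenous state $(r,v)$. Any triple can reach any other in any sufficiently large number of steps, because $r$ can pause and $v$ can take any value at the seam. So $M_j$ is irreducible and has one layer. By Lemma A.1(b), **the only valid encoder of $M_j$ is $\psi_j$**.

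In all $J+1$ environments, the transition for each fixed $(a,\xi)$ preserves the uniform distribution on pairs. Their clips therefore start from the same distribution.

**(3) The arc encoder.** Let
$$\phi(s,\theta):=\lfloor\theta/L\rfloor\in\{0,\dots,2J-1\}.$$
Each $\psi_j$ is a function of $\phi$, so each cell of $\phi$ lies in a cell of every $\psi_j$. Call $\phi\bmod J=\lfloor r/L\rfloor$ the *sector* of an observation. Seam $j$ lies between the cyclically consecutive sectors $j-1$ and $j$. In every environment, $r$ advances by $0$ or $1$ per step. Since $K\le L$, a clip stays within two consecutive sectors.

Fix a cell $C$ of $\phi$. It determines the set $U$ of sectors occupied by the frames. If $U$ cannot be covered by $B$ pairs of consecutive sectors, then $R$ vanishes on $C$ in every environment.

Otherwise, at most $3B<J$ seams border a sector of $U$. Choose a seam $j$ that does not. A clip crossing seam $j$ stays in sectors $j-1$ and $j$, neither of which is in $U$. Every clip contributes a frame, so a collection containing such a clip cannot produce a list in $C$. Every other collection of clips has the same probability in $M$ as in $M_j$. Hence $R_M=R_{M_j}$ on $C$.

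Lemma A.2 now gives
$$\operatorname{exc}_M(\phi)\le\sum_{j=0}^{J-1}\operatorname{exc}_{M_j}(\psi_j).$$

**(4) Conclusion.** If some term on the right is positive, then the only valid encoder of that $M_j$ is not a minimizer, and the objective fails on $M_j$. Otherwise, $\phi$ is a minimizer on $M$. Every encoder returned on $M$ then has at most $2J<q$ states, and so is invalid. ∎

## C Fixed-Target Objectives That Match the Lower Bound

A *pattern* consists of:

- a directed multigraph on a subset of $\{1,\dots,N\}$, with a root $o$ and at most $2N$ edges, each labeled by a word of length at most $D'$;
- two words $w_0,w_1$ of equal length at most $D'$.

A *realization* is a map $g$ from the vertices to the states of any deterministic transition system, such that $g(u)\alpha=g(v)$ for every edge $(u,\alpha,v)$. The pattern is *collapsing* if every realization satisfies $g(o)w_0=g(o)w_1$. There are finitely many collapsing patterns, and they do not depend on the environment.

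Our sampler draws a uniformly random collapsing pattern $z$ and independent fair bits $b,c$. It draws a clip for $w_b$, with first observation $x$ and last observation $x'$. Each edge has two *slots*, one at its tail and one at its head, which are filled as follows.

- If $c=0$, draw a clip for the word on each edge. Put its first and last observations in that edge's slots.
- If $c=1$, assign $x$ to the root. Assign an independent observation (a clip of length zero) to every other vertex that meets an edge. Fill each slot with the observation assigned to its vertex.

The frames are $x$, $x'$ and the slots, in a fixed order. The target is $y=b\oplus c$, and the loss is log-loss. This objective is blind and uses at most $2N+1$ clips, each of length at most $D'$.

**Theorem C.1.** *On every Ex-BMDP satisfying the assumptions of Appendix A, this objective returns exactly the minimal valid encoders. On irreducible Ex-BMDPs, the same holds for a blind objective with one clip of length at most $2N|\mathcal X|+(2N+1)D'$.*

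*Proof.*

**(1) Every valid encoder $\psi$ is a minimizer.** Given $(z,x)$, the pair $(b,x')$ is independent of $c$ and the slots. There are two cases, and by Lemma A.1(a), $\psi(x)$ and $z$ determine which one holds.

If $w_0\sim_xw_1$, then $b$ is a fair bit even given $c$ and all the frames. So the posterior of $y$ is uniform.

If $w_0\not\sim_xw_1$, then $b$ is the unique bit with $\psi(x)w_b=\psi(x')$. Say that the slots *agree* if $\psi$ is constant on the slots at each vertex, with value $\psi(x)$ at the root. They agree when $c=1$. If they agreed when $c=0$, they would define a realization with $g(o)=\psi(x)$. Since the pattern is collapsing, this would give $w_0\sim_xw_1$. So $c=1$ exactly when the slots agree, and the encoded frames determine $y$.

In both cases, the posterior given the raw frames depends only on their encodings and $z$.

**(2) Every minimizer $\phi$ with $|\phi|\le N$ refines a valid encoder.** Form a graph on the values of $\phi$, with an edge $(\phi(x),a,\phi(x'))$ whenever $x\xrightarrow{a}x'$. Start with each value in its own class. Whenever two edges have the same action, tails in the same class, and heads in different classes, merge the classes of the heads and *record* the two edges.

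This process stops after at most $N-1$ merges. The final classes define a deterministic encoder $\psi$ that is a function of $\phi$. By induction on the merges, every realization of the recorded edges is constant on each class.

Suppose that $\psi$ is invalid. By Lemma A.1(c), there are an observation $x$ and words $w_0\not\sim_xw_1$, of equal length at most $D'$, with $\psi(x)w_0=\psi(x)w_1$. Choose $x_0,x_1$ with $x\xrightarrow{w_i}x_i$.

Consider the pattern on the values of $\phi$ with root $\phi(x)$ and words $w_0,w_1$, whose edges are the recorded edges together with $(\phi(x),w_i,\phi(x_i))$ for $i=0,1$. It has at most $2N$ edges. It is collapsing, because $\phi(x_0)$ and $\phi(x_1)$ lie in one class.

Take this pattern, $b=0$, and first two frames $(x,x_0)$. For each value of $c$, there is positive probability that every slot's $\phi$-value is the name of its vertex. For $c=0$, this holds because every edge came from an actual path. For $c=1$, it holds because every value of $\phi$ occurs.

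We thus have two examples with identical encodings. By the second case of part (1), the raw frames determine $y=0$ in one and $y=1$ in the other. So $\phi$ is not a minimizer, a contradiction. Hence $\psi$ is valid.

**(3) The returned encoders.** By (1), a returned encoder has $|\phi|\le|\phi^*|\le N$. By (2), it refines a valid $\psi$, so $|\phi^*|\le|\psi|\le|\phi|$. Hence $\phi=\psi$ is valid and minimal. Conversely, every minimal valid encoder is a minimizer of this size, and is therefore returned.

**(4) One clip.** Let a *filler* be a uniformly random word of length less than $|\mathcal X|$, hidden from the predictor. If $c=0$, play each edge word followed by a filler, and fill that edge's slots with the endpoints of its segment. If $c=1$, play one filler for each non-root vertex, and assign to that vertex the observation at which its filler starts. In both cases, finish by playing $w_b$, and let $x,x'$ be the endpoints of this last segment.

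The clip has the stated length. The Markov property gives the conditional independence used in (1). Irreducibility gives the positive probabilities used in (2), since a filler can connect any two observations. The rest of the proof is unchanged. ∎

## D With Unlimited Horizon, Three Frames Are Necessary and Sufficient

We define two families of tests. In each, the sampler draws independent fair bits $b,c$ and uses a single clip. The target is $b$, the side information is the test and its parameters, and the loss is log-loss.

A **shuffle test** has words $\alpha,\beta_0,\beta_1$ with $|\beta_0|=|\beta_1|$, and an integer $j\ge0$.

- If $c=0$, play $\alpha\beta_b$ and show (start, observation after $\alpha$, end).
- If $c=1$, play $\alpha\beta_{1-b}^{\,j}\beta_b$ and show (start, end, observation after $\alpha$).

A **stutter test** has words $\beta,w_0,w_1$ with $|w_0|=|w_1|$, and an integer $j\ge1$.

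- If $c=0$, play $w_b$ and show (start, start, end).
- If $c=1$, play $\beta^jw_b$ and show (start, observation after the first $\beta$, end).

Words may be empty. The *three-frame objective* draws a test from any distribution with full support on this countable set.

**Theorem D.1.**

*(a) For every blind objective with at most two frames, even with unbounded clip length, there is an environment in Section 2.3 on which it returns no minimal valid encoder.*

*(b) On every irreducible Ex-BMDP, the three-frame objective returns exactly the minimal valid encoders.*

*Proof of (a).* All three environments are irreducible, with the two parities as layers. They have the following valid encoders:

- in $M_{\rm sharp}$, the context (3 states);
- in $M_{\rm blur}$, the last action (2 states);
- in $M_{\rm mix}$, the parity together with the last action if the parity is even, or the context if it is odd (5 states).

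By Lemma A.1(b), every valid encoder has the same partition within each parity as the one listed. Suppose it identifies two observations of opposite parity. Playing $0$, $01$ and $11$ from both shows that it identifies equal contexts across parities. In $M_{\rm mix}$ this is impossible, since $01$ and $11$ are identified at one parity and separated at the other. So each listed encoder is the unique minimal one. Suppose that all three are returned, and hence have zero excess.

Obtain $\phi$ from the encoder of $M_{\rm mix}$ by merging its two states with context $0$. The values of $\phi$ are $0$, $1_{\rm even}$, $01_{\rm odd}$ and $11_{\rm odd}$. Couple the environments by generating clips in $M_{\rm sharp}$ and blurring afterwards. A blind sampler makes the same choices in all three, and blurring neither creates nor alters a context $0$. We check the hypothesis of Lemma A.2.

- On a cell whose values lie in $\{0,1_{\rm even}\}$, $R$ is the same in $M_{\rm mix}$ and $M_{\rm blur}$. The cell lies in a cell of the last-action encoder.
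- On a cell whose values lie in $\{0,01_{\rm odd},11_{\rm odd}\}$, $R$ is the same in $M_{\rm mix}$ and $M_{\rm sharp}$. The cell lies in a cell of the context encoder.
- Any other cell with at most two frames avoids the value $0$. It is therefore a cell of the valid encoder of $M_{\rm mix}$ itself.

So $\phi$ has zero excess on $M_{\rm mix}$. It has four states, which contradicts the return of a five-state encoder. ∎

*Proof of (b).* We first show that valid encoders are minimizers. We then show that every identification made by a minimizer comes from a symmetry of the dynamics. Finally, we count states.

**(1) Every valid encoder $\psi$ is a minimizer.** Fix a test and a frame list with encoding $(\sigma_1,\sigma_2,\sigma_3)$. By equation (1), the probability of the list given $(c,b)$ is $\nu_cF_{cb}$. Here $\nu_c$ does not depend on $b$, and $F_{cb}\in\{0,1\}$ indicates whether the encoded frames are consistent with the word played and the positions shown.

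We claim that if both rows of $F$ are nonzero, then they are equal.

- In a shuffle test, both rows being nonzero gives $\sigma_2=\sigma_1\alpha=\sigma_3$. Then $F_{00}F_{11}$ and $F_{01}F_{10}$ each equal the indicator of $\sigma_2\beta_0=\sigma_2\beta_1=\sigma_2$. The rows are proportional, and hence equal.
- In a stutter test, it gives $\sigma_1=\sigma_2=\sigma_1\beta$. Then both rows equal $\mathbf 1[\sigma_1w_b=\sigma_3]$.

So the posterior of $b$ is proportional to any nonzero row of $F$, and depends only on the encoding.

**(2) A property of minimizers.** Let $p$ be the period, and put $\hat s=(\phi^*,\kappa)$, with state set $\hat S$. This encoder is valid by Lemma A.1(b). By irreducibility, there is a $k_0$ with the following property: whenever $k\ge k_0$ and $k\equiv\kappa(x')-\kappa(x)\pmod p$, some word of length $k$ leads from $x$ to $x'$. Call lengths at least $k_0$, and words of such lengths, *long*. By equation (1), for a long word $w$ we have $x\xrightarrow{w}x'$ if and only if $\hat s(x)w=\hat s(x')$.

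Let $\phi$ be any minimizer. We will repeatedly use the following fact.

> (∗) Suppose that, in one test, a frame list can arise with $(c,b)=(0,0)$, and a list with the same $\phi$-encoding can arise with $(c,b)=(1,1)$. Then the $\hat s$-encoding of the first list is also consistent with $(c,b)=(0,1)$.

Indeed, the two lists have the same posterior, so $b=1$ has positive posterior at the first list. By part (1) applied to $\hat s$, that posterior is proportional to row $0$ of $F$.

For parts (3) to (5), fix $x,x'$ with $\phi(x)=\phi(x')$. Put $s=\hat s(x)$, $s'=\hat s(x')$ and $\delta=\kappa(x')-\kappa(x)$. Let $d$ be the order of $\delta$ in $\mathbb Z_p$. A *loop* at a state $u$ is a word $\lambda$ with $u\lambda=u$.

**(3) Loops transfer.** We claim that there are arbitrarily large multiples $n$ of $p$ such that, for every word $\alpha$, each loop of length $n$ at $s\alpha$ is a loop at $s'\alpha$. Call such $n$ *good*.

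There are finitely many pairs $(u,u')=(s\alpha,s'\alpha)$. For each, fix one such $\alpha$, and observations with $x\xrightarrow{\alpha}\tilde x$ and $x'\xrightarrow{\alpha}\tilde x'$. For every long $k\equiv\delta\pmod p$, choose a word $\beta_0$ of length $k$ with $u\beta_0=u'$, and put
$$v_k:=u'\beta_0^{\,2d-2}.$$
The layer of $v_k$ is $\delta$ less than that of $u$, so there are words $\beta_1$ of length $k$ with $v_k\beta_1=u$.

For any such $\beta_1$, consider the shuffle test with $j=2d-2$. The list $(x,\tilde x,\tilde x')$ can arise with $(0,0)$, and $(x',\tilde x,\tilde x')$ can arise with $(1,1)$. By (∗),
$$|\beta_1|=k\ \text{ and }\ v_k\beta_1=u\quad\Longrightarrow\quad u\beta_1=u'. \tag{2}$$

By the pigeonhole principle, there is an infinite set of $k$ on which $v_k$ is constant for all pairs $(u,u')$ simultaneously. Let $k$ and $k+n$ belong to it. If $\beta_1$ satisfies the hypothesis of (2), and $\lambda$ is a loop of length $n$ at $u$, then $\beta_1\lambda$ satisfies that hypothesis at length $k+n$. Hence $u'\lambda=u\beta_1\lambda=u'$, which proves the claim.

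It follows that
$$|\alpha|=|\alpha'|\ \text{ and }\ s\alpha=s\alpha'\quad\Longrightarrow\quad s'\alpha=s'\alpha'. \tag{3}$$
To see this, extend $\alpha$ to a loop $\alpha\gamma$ at $s$ of good length. Then $\gamma\alpha'$ is a loop at $s\alpha$ of the same length. Both loops transfer, so $s'\alpha=s'\alpha\gamma\alpha'=s'\alpha'$.

**(4) The states $s$ and $s'$ have common loops of all large lengths divisible by $p$.** Let $\beta$ be any long word with $s\beta=s'$. Let $\lambda$ be a loop at $s$ whose length is long and good. Applying part (3) with $\alpha=\beta^i$ for $i=0,1,\dots$ shows inductively that $\lambda$ is a loop at every $s\beta^i$.

The state $s\beta^d$ lies in the layer of $s$. Choose $w_0$ of length $|\lambda|$ with $sw_0=s\beta^d$, put $w_1=\lambda$, and choose $x''$ with $\hat s(x'')=s\beta^d$. In the stutter test with $j=d$, the list $(x,x,x'')$ can arise with $(0,0)$, and $(x,x',x'')$ can arise with $(1,1)$. By (∗), $s\lambda=s\beta^d$. That is,
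$$s\beta^d=s,\qquad\text{and therefore}\qquad s'\beta^d=s\beta^{d+1}=s'.$$

Thus $s$ and $s'$ have a common loop of length $dk$ for every long $k\equiv\delta\pmod p$. These lengths have greatest common divisor $d\gcd(\delta,p)=p$. Concatenating such loops gives all sufficiently large multiples of $p$.

**(5) A symmetry takes $s$ to $s'$.** Suppose $s\alpha=s\alpha'$. The two lengths are congruent modulo $p$, so we can make them equal by prefixing common loops of $s$ and $s'$. Implication (3) then gives $s'\alpha=s'\alpha'$.

Therefore $g(s\alpha):=s'\alpha$ is a well-defined map on $\hat S$ that commutes with all actions. With $\beta$ as in part (4), we have $g^d(s)=s\beta^d=s$, so $g^d$ is the identity.

The map $g$ shifts layers by $\delta$. Each of its orbits thus has exactly $d$ states, in distinct layers. By Lemma A.1(b), encoding an observation by its orbit is valid. This encoder has $|\hat S|/d$ states, so
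$$d\le d^*:=|\hat S|/|\phi^*|.$$

**(6) Counting states.** For each value of $\phi$, let $V\subseteq\hat S$ be the set of $\hat s$-states of the observations with that value. Distinct states in $V$ lie in distinct layers, because $d=1$ forces $g$ to be the identity. Their layers differ by a nonzero multiple of $p/d$ for some $d\le d^*$. So they are at least $p/d^*$ apart on the cycle $\mathbb Z_p$. Hence $|V|\le d^*$, and equality requires equally spaced layers.

Now let $\phi$ be a returned encoder. By part (1), $|\phi|\le|\phi^*|=|\hat S|/d^*$. The sets $V$ cover $\hat S$, so they must partition it into exactly $|\phi^*|$ sets of size $d^*$, each with equally spaced layers. Thus $\phi$ is a function of $\hat s$ that is injective on each layer of $\hat S$. It remains to show that $\phi$ is deterministic.

Take $x,x'$ with $\phi(x)=\phi(x')$, and let $s,s',\delta,g$ be as above. By equal spacing, each $v\in\hat S$ has a partner $v'$ with the same $\phi$-value whose layer is greater by $\delta$. Choose long words of equal length with $sw_0=v$ and $s'w_1=v'$. Apply (∗) to the stutter test with empty $\beta$, using a clip from $x$ to $v$ and a clip from $x'$ to $v'$. This gives $sw_1=v$, and so
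$$v'=s'w_1=g(sw_1)=g(v).$$

Hence $g$ preserves $\phi$. In particular, $sa$ and $s'a=g(sa)$ have the same $\phi$-value for every action $a$. So $\phi$ is deterministic, and it is valid by Lemma A.1(b). It has $|\phi^*|$ states, so it is minimal. Conversely, every minimal valid encoder is a minimizer of this size, and is therefore returned. ∎
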